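# Rough starting points globalize the semismooth Newton method for Hammerstein equations and elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $z=g+K\varphi(z)$ in $L^2$, where $\varphi$ is Lipschitz continuous and acts pointwise, and $K$ is a smoothing operator such as the inverse Laplacian in dimension at most three. We show that the nonsmoothness can be removed by the choice of the starting point. If a positive multiple of one explicit Weierstrass function is added to a smooth initial guess, then damped semismooth Newton steps stay in a half-space of a Banach space on which the unchanged operator is of class $C^\infty$. They are classical Newton steps there.

If the Newton matrices at the iterates have inverses bounded by $\kappa$, a line search method of Armijo type converges strongly, and superlinearly if $\varphi$ is semismooth. With a suitable Armijo parameter it reduces the residual by a factor $\delta$ in $O(\kappa^2\log^3(\kappa/\delta))$ steps. For compactly supported $\varphi$ no non-singularity is needed: Newton steps of both signs, with restarts, drive the residual to zero from generic distant rough starting points. For semilinear elliptic control problems with control constraints or Lavrentiev-regularized state constraints, this gives superlinear convergence to a stationary point for all positive regularization parameters and generic targets.

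## 1. Introduction

Let $\Omega=(0,1)^n$ and $Z=L^2(\Omega;\mathbb R^m)$. We seek a zero of the operator
$$f(z)=z-g-K\Phi(z),\qquad \Phi(z)(x)=\varphi(z(x)),\tag{1}$$
where $\varphi:\mathbb R^m\to\mathbb R^m$ is Lipschitz continuous and $K$ is linear and smoothing. Optimality systems of elliptic control problems with pointwise constraints take this Hammerstein form, see Section 5. We do not assume that $f$ is monotone or has a potential.

Semismooth Newton methods solve such equations superlinearly from good initial guesses [5, 11, 19], and local mesh independence holds under strict complementarity [12]. Global results in function space rely on additional structure. They are available for strongly convex problems [6, 13, 20], for minimization problems [2], and for contractions [1]. Trust-region methods [19] use further search directions, and smoothing methods [3, 5, 16] replace the operator by smooth approximations.

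Gerdts, Horn and Kimmerle [8] studied whether a line search along the Newton direction is enough. They proved that accumulation points are zeros if the Newton matrices are uniformly non-singular and satisfy a directional continuity condition. If the step sizes tend to zero, they also need locally uniform semismoothness, which fails for the projection onto an interval. They verified their continuity condition only for large Tikhonov parameters, and they pointed out the difficulty of checking their hypotheses in advance.

We show that for (1) Newton directions do suffice, provided that the starting point is chosen well. A step of size $\alpha$ multiplies any component of the iterate that is rougher than the range of $K$ by exactly $1-\alpha$. Such a component therefore survives the whole damped phase, and its oscillations average out the kinks of $\varphi$. Under Assumption 2.1 on the data we prove the following.

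- The operator $f$ is of class $C^\infty$ on a set that damped Newton steps leave invariant (Theorem 3.1). This holds for every Lipschitz function $\varphi$.
- From a start in this set, uniform non-singularity along the iterates implies strong convergence of a line search method. A suitable Armijo parameter gives a polynomial iteration bound (Theorem 4.3). No accumulation point or continuity of the Newton matrices is assumed. For piecewise smooth $\varphi$, a zigzag of sufficiently high frequency gives a similar bound (Theorem 4.4).
- For compactly supported $\varphi$, to which the bounded case reduces, non-singularity can be dropped as well (Theorem 4.6). This requires steps of both signs, restarts, and a generic starting point far from the support. It comes without an iteration bound.

That rough paths make averaged nonlinearities smooth is known from regularization by noise for differential equations [4, 7, 10]. There the rough path is added to the equation. Here the equation is unchanged and the iterates carry the rough path. Its amplitude behaves like the smoothing variable of Qi, Sun and Zhou [16], although no smoothed function is ever evaluated. Theorem 4.6 uses the global Newton method for smooth finite-dimensional maps of Smale [18], Keller [15], and Hirsch and Smale [14]. We know of no earlier use of rough starting points to globalize a Newton method.

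Section 2 fixes the setting. Section 3 contains the smoothness theorem and Section 4 the convergence theorems. Section 5 treats a class of control problems that contains both examples of [8].

## 2. Semismooth Newton method

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. Fix $\gamma\in(0,1)$. Let $X$ be the closure of $C^\infty(\bar\Omega;\mathbb R^m)$ in $C^{0,\gamma}$, normed by the maximum norm plus the Hölder seminorm. This space is separable and contains $C^{0,\gamma'}$ for $\gamma'>\gamma$. For continuous $u$ put
$$[u]=\max_{x\in\bar\Omega}\Big|\int_0^{x_1}u(x_1',x_2,\dots,x_n)\,dx_1'\Big|.$$
Then $|\int_\Omega u|\le[u]\le\|u\|_\infty$.

**Assumption 2.1** (Structure of the equation).

(a) $\varphi$ has Lipschitz constant $\Lambda$, and $D:\mathbb R^m\to\mathbb R^{m\times m}$ is a Borel function with $|D|\le\Lambda$ and $D=\varphi'$ almost everywhere.

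(b) $g\in X$, the linear operator $K:Z\to X$ is compact, and
$$\|Ku\|_X\le C_K\|u\|,\qquad \|Ku\|\le C_K\|u\|_{L^1}.$$

(c) $\|Ku\|_X\le C_K[u]^\gamma\|u\|_\infty^{1-\gamma}$ for all continuous $u$.

Part (b) contains the usual norm gap, and part (c) says that $K$ damps oscillations. The operator $f$ is Lipschitz continuous on $Z$ with constant $L_f=1+C_K\Lambda$. The Newton matrix is
$$M(z)s=s-K(D(z)s),$$
and a Newton direction is a solution of $M(z)s=-f(z)$. Equivalently,
$$z+s=g+K\big(\Phi(z)+D(z)s\big).\tag{2}$$

**Definition 2.2.**

(a) $\varphi$ is *semismooth* if $|\varphi(\zeta+\eta)-\varphi(\zeta)-D(\zeta+\eta)\eta|=o(|\eta|)$ as $\eta\to0$, for every $\zeta$.

(b) $\varphi$ is *piecewise smooth* if there are finitely many hyperplanes such that, on each component of their complement, $\varphi'=D$ exists and is Lipschitz continuous.

(c) A zero of $f$ is *regular* if $M(z)^{-1}$ exists and is uniformly bounded on a neighbourhood of it in $Z$.

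The following lemma is the standard local theory [11, 19] in our setting.

**Lemma 2.3** (Local convergence). *Let Assumption 2.1(a),(b) hold, let $\varphi$ be semismooth, and let $f(\bar z)=0$. Let $z\to\bar z$ through points with $\|M(z)^{-1}\|\le\kappa$, and let $s$ be the Newton direction at $z$. Then*
$$\|z+s-\bar z\|=o(\|z-\bar z\|),\qquad \|f(z+s)\|=o(\|f(z)\|),$$
*and eventually $\|z-\bar z\|\le2\kappa\|f(z)\|$.*

*Proof.* Pointwise we have $|\Phi(z)-\Phi(\bar z)-D(z)(z-\bar z)|=\omega_z|z-\bar z|$, where $0\le\omega_z\le2\Lambda$ and $\omega_z\to0$ in measure. Hence $\|\omega_z\|\to0$. The $L^1$ bound for $K$ and the Cauchy–Schwarz inequality give
$$\|z+s-\bar z\|\le\kappa\|f(z)-M(z)(z-\bar z)\|\le\kappa C_K\|\omega_z\|\,\|z-\bar z\|.$$
The other assertions follow from $\|s\|\le\kappa\|f(z)\|$ and the Lipschitz continuity of $f$. ∎

## 3. Rough starting points

Extend the standard basis of $\mathbb R^m$ periodically by $e_{i+m}=e_i$, and define
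$$\xi(x)=\sum_{i=1}^\infty2^{-i}\cos(2\pi N_ix_1)\,e_i,\qquad N_i=2^{2^i}\quad(i\ge0).\tag{3}$$
This function is continuous, satisfies $|\xi|\le1$, and does not depend on $\varphi$, $K$ or $g$. It is not in $X$, because its Fourier coefficients at the frequencies $N_i$ are not $O(N_i^{-\gamma})$. We introduce the Banach space
$$E=\{t\xi+w:\ t\in\mathbb R,\ w\in X\},\qquad\|t\xi+w\|_E=|t|+\|w\|_X.$$
We write $t(z)$ for the coefficient of $\xi$ in $z$, and $E_+=\{z\in E:\ t(z)>0\}$.

For $z\in E$ we have $f(z)\in E$ and $t(f(z))=t(z)$. By (2), every Newton direction $s$ at $z$ satisfies $z+s\in X$. Consequently
$$s\in E,\qquad t(z+\alpha s)=(1-\alpha)\,t(z).\tag{4}$$
Thus all steps with $\alpha<1$ leave $E_+$ invariant. The zeros of $f$ lie on the boundary of $E_+$.

**Theorem 3.1** (Smoothness on the invariant half-space). *Let Assumption 2.1 hold.*

*(a) For $z\in E_+$, the preimage under $z$ of every Lebesgue null set in $\mathbb R^m$ is a null set.*

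*(b) $f:E_+\to E$ is of class $C^\infty$, and $f'(z)$ is the restriction of $M(z)$ to $E$.*

*(c) Let $z\in E_+$, $t=t(z)$, $s\in E$, $t(s)=-t$, and $R\ge\max\{2,\|z\|_E/t,\|s\|_E/t\}$. For $0\le\alpha\le1/2$,*
$$\|f(z+\alpha s)-f(z)-\alpha M(z)s\|\le C\Lambda C_K\,\alpha^2\Big(\frac{\log R}{t}\|s\|^2+\|s\|\Big),\tag{5}$$
*where $C$ depends only on $m$ and $\gamma$.*

In the proof we replace the terms of (3) with $i>j$ by independent random variables and take expectations. This mollifies $\varphi$ at scale $2^{-j}t$, so each derivative costs a factor $2^j$. After $K$ is applied, passing from $j$ to $j+1$ changes the result only by a negative power of $N_j$, which outweighs every power of $2^j$.

*Proof.* Constants $C$ depend only on $m$, $\gamma$ and the order $q$ of differentiation.

*Step 1: smooth approximations.* Let $\theta_1,\theta_2,\dots$ be independent and uniformly distributed on $[0,1]$, and put
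$$Y_j=\sum_{i>j}2^{j-i}\cos(2\pi\theta_i)e_i,\qquad j\ge0.$$
The characteristic function of $Y_0$ is $\omega\mapsto\prod_iJ_0(2^{-i}\omega\cdot e_i)$, where the Bessel function satisfies $|J_0(v)|\le\min\{1,C|v|^{-1/2}\}$. Each coordinate of $\omega$ occurs in infinitely many factors, so the product decays faster than every power of $|\omega|$. Hence $Y_0$ has a $C^\infty$ density $\rho_0$ supported in the closed unit ball. The density $\rho_j$ of $Y_j$ arises from $\rho_0$ by a permutation of coordinates.

For $a>0$ and $\zeta\in\mathbb R^m$ define
$$\psi_j(a,\zeta)=\mathbb E\,\varphi(\zeta+aY_j)=\int\varphi(v)\,a^{-m}\rho_j\Big(\frac{v-\zeta}a\Big)dv.$$
A derivative of order $q\ge1$ of the kernel with respect to $(a,\zeta)$ has integral zero, support in $|v-\zeta|\le a$, and $L^1$ norm at most $Ca^{-q}$. Subtracting $\varphi(\zeta)$ under the differentiated integral yields
$$|\psi_j^{(q)}(a,\zeta)|\le C\Lambda a^{1-q}.\tag{6}$$
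Since $Y_j=\frac12\cos(2\pi\theta_{j+1})e_{j+1}+\frac12Y_{j+1}$, we also have
$$\psi_j(a,\zeta)=\int_0^1\psi_{j+1}\Big(\frac a2,\ \zeta+\frac a2\cos(2\pi\theta)e_{j+1}\Big)d\theta.\tag{7}$$

Let $\xi_j$ be the sum of the first $j$ terms of (3). Its Lipschitz constant is at most $2\pi N_j$. For $z=t\xi+w\in E_+$ put
$$U_j(z)(x)=\psi_j\big(2^{-j}t,\ t\xi_j(x)+w(x)\big).$$
The map $U_j:E_+\to C(\bar\Omega;\mathbb R^m)$ is of class $C^\infty$. Moreover $|U_j(z)-\Phi(z)|\le2^{1-j}\Lambda t$, so $KU_j\to K\Phi$ in $X$, locally uniformly on $E_+$.

*Step 2: convergence of all derivatives.* Fix $j$ and define linear maps $B(x,\theta):E\to\mathbb R^{1+m}$ by
$$B(x,\theta)(t\xi+w)=\big(2^{-j-1}t,\ t\xi_j(x)+2^{-j-1}t\cos(2\pi\theta)e_{j+1}+w(x)\big).$$
They have norm at most $2$, and their first component does not depend on $x$. As $N_{j+1}=N_j^2$,
$$\|B(x,\theta)-B(x',\theta)\|\le2\pi N_j^{-\gamma}\qquad\text{if }|x-x'|\le1/N_{j+1}.$$

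Fix $z\in E_+$, $q\ge1$, and $s_1,\dots,s_q$ in the unit ball of $E$. Write $t=t(z)$, $a=2^{-j}t$, $R_z=\|z\|_E/t\ge1$, and
$$b(x,\theta)=\psi_{j+1}^{(q)}(B(x,\theta)z)[B(x,\theta)s_1,\dots,B(x,\theta)s_q].$$
By (7), the function $u=(U_{j+1}-U_j)^{(q)}(z)[s_1,\dots,s_q]$ equals
$$u(x)=b(x,N_{j+1}x_1)-\int_0^1b(x,\theta)\,d\theta.$$
Estimate (6) for the orders $q$ and $q+1$ gives $|b|\le C\Lambda a^{1-q}$ and
$$|b(x,\theta)-b(x',\theta)|\le C\Lambda a^{1-q}\,2^jR_zN_j^{-\gamma}\qquad\text{if }|x-x'|\le1/N_{j+1}.$$

Split $[0,x_1]$ into periods of length $1/N_{j+1}$ and a remainder. If the first argument of $b$ is frozen on a full period, the integral of $u$ over that period vanishes. The remainder contributes at most $2\sup|b|/N_{j+1}$. Therefore
$$[u]\le C\Lambda a^{1-q}\,2^jR_zN_j^{-\gamma}.\tag{8}$$
Assumption 2.1(c) now implies
$$\|Ku\|_X\le C\Lambda C_K\,t^{1-q}R_z\,2^{jq}N_j^{-\gamma^2}.$$
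The series $\sum_j2^{jq}N_j^{-\gamma^2/2}$ converges. Thus the derivatives of $KU_j$ of every order converge locally uniformly, and $K\Phi:E_+\to X$ is of class $C^\infty$. In the norm of $q$-linear maps from $E$ to $X$,
$$\|(K\Phi)^{(q)}(z)-KU_j^{(q)}(z)\|\le C\Lambda C_K\,t^{1-q}R_zN_j^{-\gamma^2/2}.\tag{9}$$

*Step 3: proof of (a) and (b).* Repeat the construction with a nonnegative function $\chi\in C_c(\mathbb R^m)$ in place of $\varphi$, and with $q=0$. Instead of (6) use
$$|\psi_j|\le Ca^{-m}\|\chi\|_{L^1},\qquad|\nabla_\zeta\psi_j|\le Ca^{-m-1}\|\chi\|_{L^1}.$$
The argument for (8) gives
$$[U_{j+1}(z)-U_j(z)]\le C\|\chi\|_{L^1}\,t^{-m}R_z\,2^{j(m+1)}N_j^{-\gamma}.$$
Since $U_j(z)\to\chi\circ z$ uniformly, summation yields
$$\int_\Omega\chi(z(x))\,dx\le Ct^{-m}R_z\|\chi\|_{L^1}.$$
The distribution of $z$ thus has a bounded density, which proves (a).

By (a), $\varphi$ is differentiable at $z(x)$ with derivative $D(z(x))$ for almost every $x$. Dominated convergence shows that $(\Phi(z+\alpha s)-\Phi(z))/\alpha\to D(z)s$ in $Z$ as $\alpha\to0$. Hence $f'(z)s=M(z)s$, and (b) follows.

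*Step 4: proof of (c).* Let $z'$ lie on the segment from $z$ to $z+\alpha s$. Then $t/2\le t(z')\le t$ and $R_{z'}\le3R$. Write $s=-t\xi+v$. The corresponding increment of the argument of $\psi_j$ is $(-2^{-j}t,\,-t\xi_j(x)+v(x))$, of length at most $|s(x)|+2^{1-j}t$. We estimate $KU_j''(z')[s,s]$ by (6) and the $L^1$ bound for $K$, and the remainder by (9). This gives
$$\|f''(z')[s,s]\|\le C\Lambda C_K\Big(\frac{2^j}t\|s\|^2+2^{-j}t+tR^3N_j^{-\gamma^2/2}\Big).$$
Choose the least $j$ with
$$2^j\ge\max\{12\gamma^{-2}\log_2R,\ t/\|s\|\}.$$
Then $R^3\le N_j^{\gamma^2/4}$, so the third term is at most $C2^{-j}t\le C\|s\|$. Also $2^j$ is at most twice the displayed maximum. Taylor's formula gives (5). ∎

## 4. Globalization

### 4.1. Uniformly non-singular Newton matrices

We first keep the standard hypothesis that is also used in [8].

**Assumption 4.1** (Uniform non-singularity). There is $\kappa\ge2$ such that, at every iterate $z_k$, the operator $M(z_k)$ is invertible on $Z$ and $\|M(z_k)^{-1}\|\le\kappa$.

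**Algorithm 4.2** (Damped semismooth Newton method).

(i) Fix $z_0$ and $\beta,\sigma\in(0,1)$. Put $k=0$.

(ii) If $f(z_k)=0$, stop. Otherwise solve $M(z_k)s_k=-f(z_k)$.

(iii) Find the largest $\tau_k\in\{(k+1)\beta^i:\ i\in\mathbb N_0\}$ for which $\alpha_k=1-e^{-\tau_k}$ satisfies
$$\|f(z_k+\alpha_ks_k)\|\le(1-\alpha_k)^\sigma\|f(z_k)\|.\tag{10}$$

(iv) Put $z_{k+1}=z_k+\alpha_ks_k$, increase $k$ by one, and return to (ii).

For the merit function $\frac12\|f\|^2$, rule (10) replaces the Armijo factor $1-2\sigma\alpha$ of [8] by $(1-\alpha)^{2\sigma}$. The step sizes may tend to $1$. They never equal $1$, since a full step would erase the rough component.

We start from $z_0=w_0+r\xi$ with arbitrary $w_0\in X$ and $r>0$. In Sections 4.1 and 4.2, the constants $C$ and $1/c$ are bounded by polynomials in
$$\Lambda,\quad C_K,\quad|\varphi(0)|,\quad\|g\|_X,\quad\|w_0\|_X,\quad r,\quad1/r,$$
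with coefficients depending on $m,\gamma,\beta$. They do not depend on $\kappa$, $\sigma$ or $\delta$.

**Theorem 4.3** (Global convergence and iteration bound). *Let Assumptions 2.1 and 4.1 hold, and let $z_0=w_0+r\xi$.*

*(a) Every line search terminates. Algorithm 4.2 stops at a zero of $f$ or converges in $Z$ to a zero.*

*(b) If $\varphi$ is semismooth and the sequence is infinite, then $\alpha_k\to1$ and the convergence is Q-superlinear.*

*(c) Let $L=\log(1/\delta)\ge1$ and $\sigma=L/(L+1)$. Then $\|f(z_k)\|\le\delta\|f(z_0)\|$ for some*
$$k\le C\kappa^2L^2(L+\log\kappa).$$

*Proof.* (a) Write $f_k=f(z_k)$, $T_k=\sum_{j<k}\tau_j$ and $t_k=re^{-T_k}$. By (10), $\|f_k\|\le e^{-\sigma T_k}\|f_0\|$. Concavity gives $\alpha_k\le(1-e^{-\sigma\tau_k})/\sigma$, and therefore
$$\sum_k\alpha_k\|s_k\|\le\frac{\kappa\|f_0\|}\sigma\sum_k\big(e^{-\sigma T_k}-e^{-\sigma T_{k+1}}\big)\le\frac{\kappa\|f_0\|}\sigma.\tag{11}$$

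Define $w_k,v_k$ by $z_k=t_k\xi+w_k$ and $s_k=-t_k\xi+v_k$. By (2) and (11), $\|w_k+v_k\|_X\le C\kappa/\sigma$. Since $w_{k+1}$ is a convex combination of $w_k$ and $w_k+v_k$, it follows that
$$\|w_k\|_X+\|v_k\|_X\le C\kappa/\sigma.\tag{12}$$

Let $0<\tau\le1/2$ and $\alpha=1-e^{-\tau}\le\tau$. Then $e^{-\sigma\tau}-e^{-\tau}\ge(1-\sigma)\tau/2$. Hence $\tau$ passes the test (10) whenever
$$\|f(z_k+\alpha s_k)-(1-\alpha)f_k\|\le\tfrac12(1-\sigma)\tau\|f_k\|.\tag{13}$$
By (12) we may apply (5) with $R=C\kappa e^{T_k}/\sigma$. We have $\|s_k\|\le\kappa\|f_k\|$ and $\|f_k\|/t_k\le Ce^{(1-\sigma)T_k}$. The left side of (13) is thus at most
$$C\tau^2\kappa^2e^{(1-\sigma)T_k}\big(T_k+\log(\kappa/\sigma)\big)\|f_k\|.$$
So the line search terminates, with
$$\tau_k\ge\frac{c\,(1-\sigma)\,e^{-(1-\sigma)T_k}}{\kappa^2\,(T_k+\log(\kappa/\sigma))}.\tag{14}$$
If the sequence is infinite, (14) excludes that $T_k$ stays bounded. Thus $f_k\to0$. By (11) the iterates converge, and their limit $\bar z$ is a zero.

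(b) By Lemma 2.3 there are $\varepsilon_k\to0$ such that, for all $\tau>0$ and $\alpha=1-e^{-\tau}$,
$$\|z_k+\alpha s_k-\bar z\|\le(e^{-\tau}+\varepsilon_k)\|z_k-\bar z\|.\tag{15}$$
For large $k$ this implies $\|f(z_k+\alpha s_k)\|\le2\kappa L_f(e^{-\tau}+\varepsilon_k)\|f_k\|$. Take any $H$ with $e^{(1-\sigma)H}\ge4\kappa L_f$. For large $k$, every $\tau\in[H,H/\beta]$ passes (10), and this interval contains a trial value. Hence $\tau_k\ge H$ eventually. As $H$ can be arbitrarily large, $\tau_k\to\infty$, and (15) proves the assertion.

(c) As long as $\|f_k\|>\delta\|f_0\|$, we have $T_k<L+1$ and $(1-\sigma)T_k<1$. Since $\sigma\ge1/2$, estimate (14) gives
$$\tau_j\ge\frac{c}{\kappa^2L(L+\log\kappa)}\qquad(j\le k).$$
Summing over $j<k$ and using $T_k<L+1$ completes the proof. ∎

The restriction on $z_0$ cannot be omitted. Take $m=1$, $Ku=\int_\Omega u$, $g=-1$, $\varphi(\zeta)=0.9\min\{\zeta,0\}$ and $D=0.9\cdot\mathbf 1_{\{\zeta<0\}}$. Then $\|M(z)^{-1}\|\le10$ everywhere. At $z_0=0$ we have $s_0=-1$ and $f(\alpha s_0)=1-\alpha/10$, so no step satisfies (10) with $\sigma=1/2$.

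### 4.2. Starting points of finite frequency

No mesh resolves $\xi$. For piecewise smooth $\varphi$ and a prescribed tolerance, a piecewise linear function can take its place. Let $\operatorname{zig}$ be the $1$-periodic function equal to $|4\theta-2|-1$ on $[0,1]$. Choose a unit vector $e_*$ parallel to none of the hyperplanes in Definition 2.2(b), and put
$$\xi^N(x)=\operatorname{zig}(Nx_1)\,e_*,\qquad N\in\mathbb N.$$
Constants may now also depend on the number of hyperplanes, their angles with $e_*$, and the Lipschitz constants of $D$ on the pieces. They do not depend on $N$.

**Theorem 4.4** (Iteration bound for a zigzag start). *Let Assumptions 2.1(a),(b) and 4.1 hold, and let $\varphi$ be piecewise smooth. Let $L=\log(1/\delta)\ge1$, $\sigma=L/(L+1)$ and $z_0=w_0+r\xi^N$. There is a constant $C$ such that, if $N^\gamma\ge C\kappa^2L/\delta$, Algorithm 4.2 reaches $\|f(z_k)\|\le\delta\|f(z_0)\|$ after at most $C\kappa^2L^2$ steps.*

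*Proof.* The derivation of (11), (12) and (13) holds with $\xi^N$ in place of $\xi$. Consider an iterate at which the tolerance has not been reached, and omit the index $k$. Then $r\delta/e\le t\le r$ and $\|f(z)\|\le Ct$.

Divide each line parallel to the $x_1$-axis into periods $I$ of length $1/N$. By (12), $w$ and $v$ vary on $I$ by at most $\omega=C\kappa N^{-\gamma}$. The hypothesis on $N$ makes $\omega/t$ as small a multiple of $1/(\kappa L)$ as we need. In particular we may assume $\omega\le t/4$.

Let $\mu_I=\max_I|s|$, and let $v_I$ be a value of $v$ on $I$. The zigzag is uniformly distributed on $[-1,1]$, so the mean of $|-t\xi^N+v_I|^2$ over $I$ is
$$t^2/3+|v_I|^2\ge(t+|v_I|)^2/4.$$
The root mean square of $s$ on $I$ is therefore at least $(t+|v_I|)/4$, whereas $\mu_I\le\frac54(t+|v_I|)$. Thus $\mu_I$ is at most five times this root mean square.

Consider $\varphi(z+\alpha s)-\varphi(z)-\alpha D(z)s$ at a point $x\in I$. If the segment from $z(x)$ to $z(x)+\alpha s(x)$ avoids the hyperplanes, this remainder is at most $C\alpha^2\mu_I^2$. Otherwise it is at most $2\Lambda\alpha\mu_I$, and $z(x)$ lies within $\alpha\mu_I$ of a hyperplane. By the uniform distribution of the zigzag and the choice of $e_*$, the second case occurs on a fraction at most $C(\alpha\mu_I+\omega)/t$ of $I$. The mean absolute value of the remainder on $I$ is consequently at most $C(\alpha^2\mu_I^2+\alpha\omega\mu_I)/t$.

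Integrating over $\Omega$ and using the $L^1$ bound for $K$, we obtain
$$\|f(z+\alpha s)-(1-\alpha)f(z)\|\le\frac Ct\big(\alpha^2\|s\|^2+\alpha\omega\|s\|\big)\le C\tau\Big(\tau\kappa^2+\frac{\kappa\omega}t\Big)\|f(z)\|.$$
Hence (13) holds for all $\tau\le c/(\kappa^2L)$. We conclude from $T_k<L+1$ as before. ∎

### 4.3. Singular Newton matrices

We now drop Assumption 4.1 and suppose that $\varphi$ vanishes outside a ball $|\zeta|\le R_\varphi$.

Every bounded $\varphi$ reduces to this case. Indeed, all zeros satisfy $\|z\|_\infty\le\|g\|_\infty+C_K\sup|\varphi|$, and this remains true after $\varphi$ is multiplied by a cutoff with values in $[0,1]$. A smooth, compactly supported cutoff equal to $1$ on a larger ball thus leaves the zeros unchanged. It also preserves semismoothness, with $D$ given by the product rule.

**Algorithm 4.5** (Semismooth Newton method with signed steps). The method stops whenever it meets a zero.

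(i) Fix $z_0$ and put $\nu=1$.

(ii) Put $d_{-1}=-f(z_0)$. For $k=0,\dots,4^\nu-1$ choose $d_k\in Z$ with
$$M(z_k)d_k\in\mathbb Rf(z_k),\qquad\|d_k\|=1,\qquad(d_k,d_{k-1})\ge0,\tag{16}$$
and put $z_{k+1}=z_k+2^{-\nu}d_k$.

(iii) Let $\hat z_\nu$ be one of these iterates with least residual. From $\hat z_\nu$ take full Newton steps as long as the Newton matrix is invertible and each step at least halves the residual.

(iv) When (iii) ends, increase $\nu$ by one and return to (ii).

If $M(z_k)$ is invertible, then $d_k=\pm s_k/\|s_k\|$. Otherwise the Fredholm alternative provides a kernel vector satisfying (16). So the method is always defined.

Let $R_K=\sup_z\|K\Phi(z)\|_\infty<\infty$, and consider the nonempty open set
$$W=\Big\{w_0\in X:\ \min_x|w_0(x)+\xi(x)|>R_\varphi+R_K\Big\}.$$
A subset is called *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.6** (Global convergence without non-singularity). *Let Assumption 2.1 hold and let $\varphi$ have compact support. For $w_0$ in a residual subset of $W$, Algorithm 4.5 started at $z_0=w_0+\xi$ either stops at a zero or has the following properties.*

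*(a) The iterates of an infinite run of (iii), or the points $\hat z_\nu$ if there is no such run, have residuals tending to zero. They form a relatively compact sequence in $Z$, and all its accumulation points are zeros.*

*(b) If $\varphi$ is semismooth and all zeros are regular, then some run of (iii) is infinite and converges Q-superlinearly to a zero.*

*Proof.* *Step 1: the Newton path.* By Theorem 3.1, the map
$$Q:E_+\to X,\qquad Q(z)=\frac{f(z)}{t(z)}-\xi,$$
is of class $C^\infty$, with
$$Q'(z)d=\frac1{t(z)}\Big(M(z)d-\frac{t(d)}{t(z)}f(z)\Big).$$
On the hyperplane $X\subset E$, the operator $t(z)Q'(z)$ is a compact perturbation of the identity. Thus $Q'(z)$ is Fredholm of index $1$.

If $d\in Z$ and $M(z)d=af(z)$ with $a\in\mathbb R$, then $d=af(z)+K(D(z)d)$ belongs to $E$, and $t(d)=a\,t(z)$. Therefore
$$\ker Q'(z)=\{d\in Z:\ M(z)d\in\mathbb Rf(z)\}.\tag{17}$$

The Sard–Smale theorem [17] states that a $C^\infty$ Fredholm map from a connected open subset of a separable Banach space into a separable Banach space has a residual set of regular values. For $w_0\in W$ we have $\Phi(z_0)=0$, $M(z_0)=I$ and $Q(z_0)=w_0-g$. We take those $w_0$ for which $w_0-g$ is a regular value. Then
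$$\Gamma=Q^{-1}(w_0-g)=\{z\in E_+:\ f(z)=t(z)f(z_0)\}$$
is a smooth one-dimensional submanifold without boundary, closed in $E_+$.

*Step 2: the path reaches arbitrarily small residuals.* Points of $\Gamma$ satisfy $z=t(z)f(z_0)+g+K\Phi(z)$. Hence $\Gamma\cap\{\delta\le t\le1\}$ is compact in $E$ for every $\delta\in(0,1)$.

If $z\in\Gamma$ and $t(z)=1$, then $z-z_0=K\Phi(z)$. This forces $|z(x)|>R_\varphi$ everywhere, so $\Phi(z)=0$ and $z=z_0$. The tangent of $\Gamma$ at $z_0$ is spanned by $f(z_0)$, and $t(f(z_0))=1$. Thus $\Gamma$ meets $\{t=1\}$ exactly once and crosses it there.

It follows that the component of $\Gamma$ through $z_0$ is not a circle, so it is diffeomorphic to $\mathbb R$. The half of it that leaves $z_0$ in the direction $-f(z_0)$ lies in $\{t\le1\}$. It is closed in $E_+$ and not compact, so it reaches $t=\delta$. We obtain a smooth arc $\Xi:[0,T]\to\Gamma$ with
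$$\Xi(0)=z_0,\qquad\|\Xi'\|=1,\qquad\Xi'(0)=d_0,\qquad f(\Xi(T))=\delta f(z_0).$$

*Step 3: the iterates follow the path.* Along this compact arc $Q'$ is surjective, and it depends smoothly on the point. Hence there are $\varepsilon,C_1>0$, with $C_1\varepsilon\le1/4$, that have the following property. If $\|z-\Xi(\varrho)\|_E\le\varepsilon$, then $z\in E_+$, the kernel (17) is a line, and one of its two $Z$-unit vectors $d$ satisfies
$$\|d-\Xi'(\varrho)\|_E\le C_1\|z-\Xi(\varrho)\|_E.$$

Let $\tau=2^{-\nu}$ be so small that $\Xi'$ varies by at most $1/4$ in $Z$ on intervals of length $\tau$. Put $\varepsilon_k=\|z_k-\Xi(k\tau)\|_E$. As long as these errors are at most $\varepsilon$, induction shows that (16) selects the vector $d$ just described. For $k=0$ this is clear, and for $k\ge1$ that vector lies within $3/4$ of $d_{k-1}$. Thus
$$\varepsilon_0=0,\qquad\varepsilon_{k+1}\le(1+C_1\tau)\varepsilon_k+\tau^2\max\|\Xi''\|_E.$$
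Gronwall's lemma gives $\varepsilon_k=O(\tau)$ uniformly for $k\tau\le T$. For small $\tau$ this also justifies $\varepsilon_k\le\varepsilon$.

Suppose that all runs of (iii) are finite. Since $4^\nu\tau\to\infty$, we get $\limsup_\nu\|f(\hat z_\nu)\|\le\delta\|f(z_0)\|$ for every $\delta$. In an infinite run of (iii) the residuals tend to zero by construction. Relative compactness follows in both cases from $z=f(z)+g+K\Phi(z)$. This proves (a).

*Step 4: proof of (b).* By Lemma 2.3, every regular zero is the centre of a ball in which full steps exist and at least halve both the error and the residual. By (a) the method enters such a ball at the beginning of, or during, a run of (iii). That run never ends, and it converges Q-superlinearly by Lemma 2.3. ∎

## 5. Application to optimal control

Let $n\le3$, $\lambda,\epsilon>0$, $a<b$, $\vartheta\in\{0,1\}$ and $y_d\in L^2(\Omega)$. Let $F\in C^\infty(\mathbb R)$ satisfy $F(0)=0$ and $F'\ge0$. We consider
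$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\lambda2\|u\|^2\quad\text{s.t.}\quad-\Delta y+F(y)=u,\quad y|_{\partial\Omega}=0,\quad a\le\epsilon u+\vartheta y\le b.\tag{P}$$
The choice $\vartheta=0$, $\epsilon=1$ gives control constraints, and $\vartheta=1$ gives Lavrentiev-regularized state constraints. The two examples of [8] are of this type, with $F(y)=y^3+y$ and $F(y)=y^3e^{10y}+y$.

Let $P$ be the projection onto $[a,b]$, let $p$ be the adjoint state, and put $\ell=\vartheta y-\epsilon p/\lambda$. Taking $\epsilon u+\vartheta y$ as the control variable leads to the optimality system
$$-\Delta y=u-F(y),\qquad-\Delta p=y-y_d-F'(y)p-\frac\vartheta\epsilon(\lambda u+p),\qquad u=\frac{P(\ell)-\vartheta y}\epsilon\tag{18}$$
for $y,p\in H_0^1\cap L^\infty$. Its solutions are the stationary points of (P).

Let $G$ be the inverse of the Dirichlet operator $-\Delta$, and set
$$z=(y,p),\qquad K=\operatorname{diag}(G,G),\qquad g=(0,-Gy_d).$$
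Then (18) has the form (1). The Newton equation is that of the all-at-once approach with $u$ eliminated. In contrast to [8], the iterates lie in $L^2$ and need not belong to $H^1_0$.

We check Assumption 2.1(b),(c). As $\Omega$ is convex, $G$ maps $L^2$ boundedly into $H^2\subset C^{0,1/2}$, and by duality it maps $L^1$ into $L^2$. A continuous $u$ equals $\partial_1V$ for some $V$ with $\|V\|_\infty=[u]$. The global Hölder estimate for right-hand sides in divergence form [9, Theorems 8.16 and 8.29] gives $\|Gu\|_{C^{0,\gamma_0}}\le C[u]$ for some $\gamma_0>0$. Thus both conditions hold with $\gamma=\min\{\gamma_0,1/4\}$.

### 5.1. Semilinear state equation

Fix an open ball $\mathcal B\subset L^2(\Omega)$ of targets. Let $\hat y,\hat p$ be the projections of $y,p$ onto $[-R,R]$, put $\hat u=(P(\ell)-\vartheta\hat y)/\epsilon$, and define
$$\varphi(y,p)=\Big(\hat u-F(\hat y),\ \ \hat y-F'(\hat y)\hat p-\frac\vartheta\epsilon(\lambda\hat u+\hat p)\Big).$$
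This function is bounded, Lipschitz continuous and semismooth. Here $D$ is formed by the chain rule, using one-sided derivatives of the projections.

At a zero of $f$ we have $-\Delta y+\vartheta\hat y/\epsilon+F(\hat y)=P(\ell)/\epsilon$, and the lower order terms have the sign of $y$. The maximum principle bounds $\|y\|_\infty$ independently of $R$. In the second equation $(F'(\hat y)+\vartheta/\epsilon)\hat p$ has the sign of $p$, so $\|p\|_\infty$ is bounded independently of $R$ and of $y_d\in\mathcal B$. The same bounds hold for (18).

We choose $R$ larger than both bounds and apply the cutoff of Section 4.3. For all $y_d\in\mathcal B$, the zeros of $f$ are then exactly the solutions of (18).

**Theorem 5.1** (Convergence for all regularization parameters). *Let $\lambda,\epsilon>0$ be arbitrary and let $f$ be as above. For every $y_d\in\mathcal B$, Theorem 4.6(a) applies. For $y_d$ in a dense open subset of $\mathcal B$, all zeros are regular. For each such target and $w_0$ in a residual subset of $W$, Algorithm 4.5 therefore converges finitely or Q-superlinearly to a stationary point of (P).*

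*Proof.* Only the assertion on regular zeros remains to be shown. The identity $z=g+K\Phi(z)$ shows that the zero set is compact and that the zeros for nearby targets lie near it. Since $M$ does not depend on $y_d$, the targets with only regular zeros form an open set.

For density we consider targets $y_d=t\xi^{(1)}+w$, where $t>0$, $w$ is smooth, and $\xi^{(1)}$ is the first component of $\xi$. These targets are dense. By Theorem 3.1(a), each of them agrees with any given $C^{0,1/2}$ function only on a null set.

At a zero $z$, the function $\ell$ belongs to $H^2$, and (18) gives $-\Delta\ell-(\epsilon/\lambda)y_d\in C^{0,1/2}$. Since $\Delta\ell=0$ almost everywhere on $\{\ell\in\{a,b\}\}$, this set is null. So $\varphi$ is $C^1$ near $z(x)$ for almost every $x$. The argument by convergence in measure from Lemma 2.3 shows that $M$ is continuous at $z$ in the operator norm. It also shows that $f:Z\to Z$ is strictly differentiable at $z$ with derivative $M(z)$.

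The upper left block of $M(z)$ is $I+Gc$, where
$$c=F'(y)+(1-P'(\ell))\vartheta/\epsilon\ge0.$$
This block is invertible, so $\operatorname{ran}M(z)+(\{0\}\times L^2)=Z$. The range of $M(z)$ is closed and has finite codimension, and $G(C^\infty(\bar\Omega))$ is dense in $L^2$. Hence there is a finite-dimensional space $V\ne\{0\}$ of smooth functions with
$$\operatorname{ran}M(z)+(\{0\}\times GV)=Z.\tag{19}$$
By compactness and continuity, one space $V$ serves for all $z$ in a neighbourhood of the zero set.

The equation with target $y_d+\eta$, $\eta\in V$, reads $f(z)+(0,G\eta)=0$. By (19) and the implicit function theorem for strictly differentiable maps, its solutions with small $\eta$ are covered by finitely many Lipschitz families $\omega\mapsto(z(\omega),\eta(\omega))$ of solutions. Each family is defined on an open subset of $\mathbb R^{\dim V}$.

By Rademacher's theorem and the area formula, almost every small $\eta$ is attained only at points $\omega$ where the family is differentiable and $\eta'(\omega)$ is invertible. The target $y_d+\eta$ is again of the form considered above, so $f$ is differentiable and $M$ is continuous at $z(\omega)$. Differentiation gives
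$$M(z(\omega))z'(\omega)=-(0,G\eta'(\omega)).$$
Thus the range of $M(z(\omega))$ contains $\{0\}\times GV$. By (19) this operator is surjective, hence invertible. Continuity of $M$ makes the zero regular. ∎

### 5.2. Linear state equation and finite elements

Let $F(y)=c_0y$ with $c_0\ge0$. No truncation is needed now. The function $\varphi$ is piecewise affine with kinks on two parallel lines, and we take $e_*$ normal to these lines.

Let $G_h$ be the Galerkin approximation of $G$ by piecewise linear elements on a quasi-uniform family of meshes. Replacing $G$ by $G_h$ gives the variational discretization, in which $P(\ell)$ is integrated exactly, cf. [13]. If the mesh is aligned with the planes $x_1\in\mathbb Z/(2N)$, then $\xi^N$ and all iterates starting from it are piecewise linear on the mesh, with possibly nonzero boundary values.

**Theorem 5.2** (Mesh-independent iteration bound). *Let $F(y)=c_0y$, $L=\log(1/\delta)\ge1$ and $\sigma=L/(L+1)$. There is a number $C_*$, bounded by a polynomial in $\lambda^{\pm1}$, $\epsilon^{\pm1}$, $c_0$, $|a|$, $|b|$ and $\|y_d\|$, with the following property. If $N^\gamma\ge C_*L/\delta$, then Algorithm 4.2 started at $\xi^N$ reduces the residual by the factor $\delta$ in at most $C_*L^2$ steps. This holds for $G$ and for every $G_h$, with $C_*$ independent of $h$.*

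*Proof.* Let $I_h$ be the nodal interpolation operator. The inverse inequality and the $L^2$ error estimates give
$$\|G_hu\|_X\le\|I_hGu\|_X+Ch^{-\gamma-n/2}\|G_hu-I_hGu\|\le C(1+h^{2-\gamma-n/2})\|u\|.$$
Since $G_h$ is self-adjoint, Assumption 2.1(b) holds uniformly in $h$.

It remains to bound $M(z)^{-1}$. Let $M(z)s=v$, and write $s=v+(y,p)$, $\eta=D(z)v$ and $\chi=P'(\ell(z))\in[0,1]$. In the weak or the Galerkin sense,
$$-\Delta y+cy+\frac\chi\lambda p=\eta_1,\qquad-\Delta p+cp-qy=\eta_2,$$
where
$$c=c_0+(1-\chi)\frac\vartheta\epsilon\ge0,\qquad1\le q=1+(1-\chi)\frac{\vartheta\lambda}{\epsilon^2}\le\bar q:=1+\frac\lambda{\epsilon^2}.$$
Testing the first equation with $p$ and the second with $y$, and subtracting, gives $\|y\|^2\le\|\eta\|(\|y\|+\|p\|)$. Testing the second with $p$ and using Poincaré's inequality gives $\|p\|\le\|\eta\|+\bar q\|y\|$. Hence $\|y\|\le3\bar q\|\eta\|$ and $\|p\|\le4\bar q^2\|\eta\|$.

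By the Fredholm alternative, $M(z)$ is invertible for every $z$, and $\|M(z)^{-1}\|\le1+5\bar q^2\Lambda$. Theorem 4.4 with $w_0=0$ and $r=1$ completes the proof. ∎

Theorem 5.2 requires neither strict complementarity nor a starting point near the solution.
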